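# The exact onset of clonal cross-talk for arbitrary excitatory idiotypic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equilibrium of a sparse network of T and B clones in which B clones also excite one another. Bartolucci, Mozeika and Annibale predicted the onset of clonal cross-talk when each B clone has a single idiotypic partner. We prove their critical line for symmetric cytokine patterns, and we determine the line for every excitatory idiotypic network, including lattices, expanders and the hypercube of receptor strings. Excitatory T-T interactions are also allowed. The transition occurs exactly when the product of two bubble diagrams, one for each isolated network, crosses one. Before this point the two networks behave as if they were independent. Beyond it the paramagnetic free energy is wrong by an extensive amount. We also solve the network with near-complementary interactions, and show that the criterion can fail under mutual inhibition.

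## 1. Introduction

The adaptive immune system must regulate many B clones at once. Each B clone receives cytokines from a few T clones, and each T clone signals to several B clones, so instructions meant for different clones can interfere. B clones also recognise one another, forming the idiotypic network proposed by Jerne [1]. One would like to know when interference spreads through the whole system, and how this depends on the idiotypic network.

Without idiotypic interactions, the onset of this *clonal cross-talk* was predicted by the replica method [2] and by belief propagation [3]. Bartolucci, Mozeika and Annibale [4] extended the calculation to B clones arranged in complementary pairs. These works leave two problems open. First, they locate a linear instability of the paramagnetic solution, which does not exclude an earlier, discontinuous transition. Second, they need a locally tree-like factor graph. Once the idiotypic network is connected, integrating out the B clones couples all T clones together, and this structure is lost.

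The first concern is a real one. For sparse factor graphs, the rigorous theory of condensation gives the threshold through a variational problem [5, 6]. It coincides with the linear, or Kesten–Stigum, instability in the Viana–Bray model [7], and for hypergraph bicolouring of arity at most four [8]. For larger arity the Kesten–Stigum bound can fail to be sharp, even for attractive factors (see [8]). For ferromagnets with added random long-range bonds there are replica and effective-field predictions [9, 10], and a rigorous high-temperature result for dense bonds [11].

In this work we settle both problems for symmetric cytokine patterns. We view the system as two Ising ferromagnets glued along a random signed matching, and find the exact threshold with no assumption on their geometry. We use the planting method [5] and a correlation inequality of Ding, Song and Sun [12].

In sec. 2 we define the model and state the theorem. Sec. 3 introduces the representation and the ferromagnetic estimates, three of which are proved in the Appendix. Secs. 4 and 5 treat the two phases, and sec. 6 discusses particular networks.

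## 2. The model

There are $N$ T clones with states $\sigma_i=\pm1$ and $P$ B clones with log-concentrations $b_\mu\in\mathbb R$. They carry $d_i$ and $q_\mu$ *ports* respectively, where $1\le d_i,q_\mu\le K$ and $\sum_i d_i=\sum_\mu q_\mu=n$.

A uniformly random matching $\pi$ joins B-ports to T-ports, forming $n$ links. We label each link by its B-port $e$. The cytokines $\xi_e=\pm1$ are independent and uniform. Let $\tau_e$ be the state of the T clone at the end of link $e$, and set
$$s_e=\xi_e\tau_e,\qquad m_\mu=\sum_{e\in\mu}s_e .$$
The equilibrium distribution is
$$p(\sigma,b)\propto\exp\Big(\sqrt\beta\,b^Tm-\tfrac12b^TAb+\tfrac\beta2\sigma^TU\sigma\Big),\qquad A=I-W. \tag{1}$$
The matrices $W$ and $U$ describe B-B and T-T interactions. They are symmetric and nonnegative, with zero diagonal, and their row sums are at most $k<1$ and $K$ respectively. They are otherwise arbitrary, and $k,K$ stay fixed as $n\to\infty$. The model of [4] has $U=0$ and $W$ equal to $k$ times a perfect matching.

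Integrating out $b$ gives the partition function
$$Z=\sum_\sigma\exp\Big(\tfrac\beta2m^TA^{-1}m+\tfrac\beta2\sigma^TU\sigma\Big).$$
We write $\langle\cdot\rangle$ for the Gibbs average and $\mathbb E$ for the disorder average.

### 2.1 The isolated networks

Treating the $s_e$ as free variables gives two zero-field ferromagnets,
$$\nu_B(s)=Z_B^{-1}e^{\frac\beta2m^TA^{-1}m},\qquad \nu_T(\sigma)=Z_T^{-1}e^{\frac\beta2\sigma^TU\sigma}.$$
The clone sizes of the isolated B network have density
$$p_0(b)\propto e^{-\frac12b^TAb}\prod_\mu\cosh^{q_\mu}(\sqrt\beta\,b_\mu). \tag{2}$$

In either network let $C_{ef}$ be the correlation between the spins at ports $e$ and $f$. For distinct B-ports $e\in\mu$ and $f\in\mu'$, it is the average of $\tanh(\sqrt\beta b_\mu)\tanh(\sqrt\beta b_{\mu'})$ under (2). The *bubble diagram* of the network is
$$\chi(\beta)=\lim_{D\to\infty}\lim_{n\to\infty}\frac1n\sum_e\ \max_{|S|\le D,\ e\notin S}\ \sum_{f\in S}C_{ef}^2\ \in[0,\infty]. \tag{3}$$
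It is nondecreasing in $\beta$. If the row sums of $C$ are bounded, it is simply $\lim n^{-1}\sum_{e\ne f}C_{ef}^2$. In particular $\chi_T=\lim n^{-1}\sum_id_i(d_i-1)$ when $U=0$.

We assume that the inner limits in (3) exist, as they always do along a subsequence. We also assume that $\chi_B,\chi_T>0$ for $\beta>0$. This holds if a positive fraction of the clones of each type have at least two ports.

### 2.2 The critical line

Let $\mathbb P=\nu_B\otimes\nu_T$. For fixed $\pi$, let $\mathbb Q$ be the law of $(s,\tau)$ under (1), averaged over $\xi$. We measure interference in three ways:
$$\Delta_n=\frac1n\big(\log\mathbb EZ-\mathbb E\log Z\big),\qquad \mathcal W_n=\frac1n\,\mathbb E\,\mathcal W(\mathbb Q,\mathbb P),$$
$$X_n=\frac1{n^2}\sum_{i,j}d_id_j\,\mathbb E\langle\sigma_i\sigma_j\rangle^2=\frac1{n^2}\sum_{e,f}\mathbb E\langle s_es_f\rangle^2 .$$
Here $\mathcal W$ is the smallest expected $\ell^1$ distance between the $2n$ port spins over all couplings. Thus $\Delta_n\ge0$ is the error in the paramagnetic free energy, $\mathcal W_n$ is the distance from two independent networks, and $X_n$ measures long-range correlations.

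Call a network *amenable* if for every $\epsilon>0$ there is $M$ such that, for large $n$, its clones split into blocks of at most $M$ ports, with the entries of $W$ (or $U$) between blocks summing to at most $\epsilon n$. Pairs, rings and finite-dimensional lattices are amenable.

**Theorem 1.** *Let*
$$\beta_c=\sup\{\beta:\ \chi_B(\beta)\,\chi_T(\beta)<1\}.$$

*(i) If $\beta<\beta_c$, then $\Delta_n$, $\mathcal W_n$ and $X_n$ tend to zero. Also $\Delta_n\to0$ at $\beta=\beta_c<\infty$.*

*(ii) If $\beta>\beta_c$, then $\liminf\Delta_n>0$ and $\liminf\mathcal W_n>0$.*

*(iii) If $\beta>\beta_c$ and both networks are amenable, then also $\liminf X_n>0$.*

Part (i) determines the clone size distribution. Given $s$, the vector $b$ is Gaussian with mean $\sqrt\beta A^{-1}m$ and covariance $A^{-1}$. It can therefore be coupled to a sample $b^0$ of (2) so that $P^{-1}\sum_\mu|b_\mu-b^0_\mu|$ has mean at most $K\sqrt\beta\,\mathcal W_n/(1-k)$, which tends to zero.

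## 3. Two-ferromagnet representation

Both isolated networks have the form
$$\nu(s)\propto\exp\Big(\beta\sum_{e<f}J_{ef}s_es_f\Big),\qquad J_{ef}\ge0,\quad J_{ee}=0. \tag{4}$$
The ports are grouped into *sites* of at most $K$ ports sharing one spin. On the B side each port is a site, and the couplings are entries of $A^{-1}=\sum_jW^j$. On the T side the sites are the clones, and $J_{ef}=U_{ij}/(d_id_j)$. The total coupling at a site is at most $\Lambda=K/(1-k)$. The proof uses only this structure, so it applies to any two such ferromagnets.

Regard $\xi_e=s_e\tau_e$ as a function of $(s,\tau)$. Then $Z=Z_BZ_T\,\mathbb P(\xi)$ and $\mathbb EZ=2^{-n}Z_BZ_T$. Under $\mathbb Q$ the signs are uniform. Under both $\mathbb P$ and $\mathbb Q$, conditioning on $\xi$ gives the Gibbs measure. Hence
$$\hat Z:=\frac Z{\mathbb EZ}=2^n\,\mathbb P(\xi)=\frac{d\mathbb P}{d\mathbb Q},\qquad n\Delta_n=\mathbb E\,\mathrm{KL}(\mathbb Q\|\mathbb P). \tag{5}$$
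We write expectations as $\mathbb P[F]$ or $\nu[F]$. In front of $\mathbb P$ or $\mathbb Q$, the symbol $\mathbb E$ averages over $\pi$.

Flipping one sign changes $\log\hat Z$ by at most $2\beta\Lambda$. Since $\mathbb P[\log\hat Z]\ge0$,
$$\Delta_n\le\frac1n\,\mathbb E\big(\mathbb P[\log\hat Z]-\mathbb Q[\log\hat Z]\big)\le\beta\Lambda\,\mathcal W_n . \tag{6}$$

### 3.1 Correlation inequalities

Call a function of the site spins *positive definite* if its Fourier coefficients are nonnegative. We use three known results.

- **Griffiths** [13]. If $H,F,G$ are positive definite, then under the measure proportional to $e^H$, the mean of $F$ and the covariance of $F$ and $G$ are nonnegative.
- **FKG** [13]. Under (4) with arbitrary external fields, increasing functions are positively correlated.
- **Ding–Song–Sun** [12, Theorem 1.1]. In a finite zero-field ferromagnet, condition on the spins of any set of sites not containing $f$. Changing $s_f$ from $-1$ to $+1$ then raises the conditional mean of $s_e$ by at most $2C_{ef}$. By FKG it does not lower it.

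The next lemma is a direct consequence of [12]. On trees, bounds of this kind go back to Evans, Kenyon, Peres and Schulman [14].

**Lemma 1.** *In a finite zero-field ferromagnet, for disjoint sets of sites $S,S'$,*
$$\nu\big[\nu[s_e|s_S]^2\big]\le\sum_{f\in S}C_{ef}^2,\qquad \|\nu_{S\cup S'}-\nu_S\otimes\nu_{S'}\|_{TV}\le\sum_{g\in S,\,f\in S'}C_{gf}.$$

*Proof.* Reveal the spins of $S$ one at a time. The martingale increment at $f$ is the conditionally centred spin $s_f$ times a predictable factor in $[0,C_{ef}]$. Summing variances gives the first bound.

For the second, fix the earlier spins of $S$. The conditional probability that $s_g=1$ varies by at most $\sum_{f\in S'}C_{gf}$ as $s_{S'}$ varies. Now couple the spins of $S$ sequentially. ∎

### 3.2 Patches and weak bonds

The *patch* $S_r(e)$ consists of the ports of all sites reachable from the site of $e$ in at most $r$ steps along bonds with $J\ge1/r$. Its size is at most a constant $K_r$, and the relation $f\in S_r(e)$ is symmetric. The weak bonds form the matrix $J^{(r)}_{ef}=J_{ef}\mathbf 1[J_{ef}<1/r]$. With $s_I=\prod_{f\in I}s_f$, put
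$$\chi_r=\lim_n\frac1n\sum_e\sum_{f\in S_r(e)\setminus e}C_{ef}^2,\qquad \omega_r=\lim_n\frac1n\sum_{e,f}J^{(r)}_{ef}C_{ef},\qquad \alpha_r=\lim_n\frac1n\sum_e\sum_{I\subseteq S_r(e)}\nu[s_I].$$
It suffices to prove Theorem 1 along a further subsequence of any subsequence. The averages above are nondecreasing in $\beta$, so by Helly's theorem we may assume that these limits exist for all $r$ and $\beta$. Let $\omega=\lim_r\omega_r$.

For $R>r$, the field exerted on a patch by distant ports has size
$$H_{r,R}(c)=\sum_{g\in S_r(c)}\Big|\sum_{f\notin S_R(c)}J_{gf}s_f\Big| .$$
Let $\nu^h\propto\nu\,e^{h\sum_es_e}$, and $\mathcal M_n(h)=n^{-1}\sum_e\nu^h[s_e]$. The following lemmas are proved in the Appendix.

**Lemma 2.** *If $\omega>0$ then $\chi=\infty$. If $\omega=0$ then $\chi=\lim_r\chi_r$. If $\chi<\infty$, then $n^{-2}\sum_{e,f}C_{ef}\to0$ and, for each $r$,*
$$\lim_{R\to\infty}\limsup_n\frac1n\sum_c\nu[H_{r,R}(c)]=0.$$

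**Lemma 3.** *Fix $r$ and $\beta<\beta'$. Let*
$$F=\sum_{e<f}w_{ef}s_es_f+\sum_e\sum_{I\subseteq S_r(e),\ |I|\text{ even}}c_{e,I}\,s_I,\qquad 0\le w_{ef}\le J_{ef},\quad 0\le c_{e,I}\le1 .$$
*There is $\lambda>0$, independent of $n$ and of the coefficients, such that*
$$\log\nu_\beta[e^{\lambda F}]\le\lambda\,\nu_{\beta'}[F],\qquad \log\nu_{\beta'}[e^{-\lambda F}]\le-\lambda\,\nu_\beta[F].$$

**Lemma 4.** *If $\chi(\beta')<\infty$, then $\lim_{h\downarrow0}\limsup_n\mathcal M_n(h)=0$ at every $\beta<\beta'$.*

## 4. Paramagnetic phase

Fix $0<\beta<\beta_c$. Both bubbles are finite, also at some larger $\beta'$, and $\vartheta=\sqrt{\chi_B\chi_T}<1$.

### 4.1 A tree of patches

We grow a region around a link $e$. Its two ends are the *centres* of generation $0$. If $c$ is a centre of generation $j<\ell$, each port of $S_r(c)\setminus c$ is matched to a port of the other network, which is a centre of generation $j+1$. Let $V_e$ be the union of the patches $S_r(c)$ of generations below $\ell$. Define
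$$\phi_e=\mathbb P[s_e\mid\xi,\ \text{all spins outside }V_e],\qquad \Phi=\sum_e\phi_e^2 .$$
For a B-port $f\notin V_e$ we have $\langle s_es_f\rangle=\langle\phi_es_f\rangle$. Therefore
$$\frac1n\sum_{e,f}\langle s_es_f\rangle^2\le\langle\Phi\rangle+O_{r,\ell}(1). \tag{7}$$

**Proposition 1.** $\displaystyle\lim_{r,\ell\to\infty}\limsup_n\ n^{-1}\,\mathbb E\,\mathbb P[\Phi]=0$.

*Proof.* Fix $r,\ell$ and $R>r$. Choose $e$ uniformly and expose $\pi$ as the region grows. Each new centre is uniform among all but boundedly many ports. Up to an error $O(1/n)$, the centres are thus independent uniform draws, and the enlarged patches $S_R(c)$ are disjoint. The exposed links then join the patches into a tree.

Let $\mathcal O$ be the σ-field generated by:

- the signs on the tree links;
- the spins in the rings $S_R(c)\setminus S_r(c)$ of generations below $\ell$;
- the spins at the centres of generation $\ell$.

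*Removing distant fields.* Compute $\phi_e$ after deleting all bonds from each $S_r(c)$ to the complement of $S_R(c)$, and call the result $\tilde\phi_e$. It is $\mathcal O$-measurable. Changing log-weights by at most $\delta$ changes the mean of a spin by at most $\delta$, so
$$|\phi_e-\tilde\phi_e|\le\beta\sum_cH_{r,R}(c)+2\beta{\sum_{g,f}}'J_{gf}.$$
The primed sum runs over ports in distinct patches and has mean $O(1/n)$. Since $\mathbb P[s_e|\mathcal O]$ is the orthogonal projection of $\phi_e$ on $\mathcal O$-measurable functions,
$$\mathbb P[\phi_e^2]\le\mathbb P\big[\mathbb P[s_e|\mathcal O]^2\big]+\mathbb P\big[(\phi_e-\tilde\phi_e)^2\big]. \tag{8}$$
By Lemma 2, the mean of the last term vanishes as $n\to\infty$ and then $R\to\infty$.

*Decoupling the patches.* By Lemma 1 and $n^{-2}\sum C_{ef}\to0$, the joint law of the enlarged patches is within mean total variation distance $o(1)$ of the product of its marginals. The first term on the right of (8) is the supremum of $\mathbb P[2s_e\psi-\psi^2]$ over $\mathcal O$-measurable $\psi$ with $|\psi|\le1$. It is therefore Lipschitz in total variation. We may thus evaluate it after giving each centre its own independent copy of its network.

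*Summing over the tree.* In this model, condition on the tree signs. By flipping entire copies we may take all these signs to be $+1$. The result is a zero-field ferromagnet in which the two ends of each tree link are merged.

Each copy is invariant under a global flip. Hence the correlation of $s_e$ with any spin is the product of the correlations $C$ along the path of copies leading to it. Apply Lemma 1 to the observed spins and average over the centres. In the limit $n\to\infty$, each generation contributes a factor $\chi_{B,r}$ or $\chi_{T,r}$, alternately, and a ring contributes at most $\chi-\chi_r$. The total is at most
$$c_0\left(\vartheta^\ell+\frac{(\chi_B-\chi_{B,r})+(\chi_T-\chi_{T,r})}{1-\vartheta}\right),$$
where $c_0$ depends only on $\chi_B,\chi_T$. This tends to zero by Lemma 2. ∎

### 4.2 Free energy

Order the links at random as $e_1,\dots,e_n$. The relative entropy of a bit with respect to a fair bit is at most its squared mean. The chain rule gives
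$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\sum_j\mathbb P\Big[\mathbb P[s_{e_j}\tau_{e_j}\mid\xi_{e_1},\dots,\xi_{e_{j-1}}]^2\Big].$$
For $j<n$, exchanging the T-ports of $e_j$ and $e_n$ preserves the law of $\pi$ and does not affect the conditioning. After averaging, we may therefore replace $\tau_{e_j}$ by $\tau_{e_n}$. Conditioning on all signs then increases the term, and $\langle s_{e_j}\tau_{e_n}\rangle^2=\langle s_{e_j}s_{e_n}\rangle^2$. By (7) and Proposition 1,
$$\mathbb E\,\mathrm{KL}(\mathbb P\|\mathbb Q)\le1+\frac1n\sum_{e,f}\mathbb E\,\mathbb P\big[\langle s_es_f\rangle^2\big]=o(n).$$

We now use the entropy inequality
$$\rho'[F]\le\mathrm{KL}(\rho'\|\rho)+\log\rho[e^F], \tag{9}$$
valid for any probability measures $\rho,\rho'$. Under $\mathbb Q$, the bounded differences inequality shows that $\log\hat Z$ is sub-Gaussian with variance proxy $n\beta^2\Lambda^2$. Applying (9) to multiples of $\log\hat Z$ gives
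$$\mathbb P[\log\hat Z]-\mathbb Q[\log\hat Z]\le\beta\Lambda\sqrt{2n\,\mathrm{KL}(\mathbb P\|\mathbb Q)} .$$
By (6), $\Delta_n\to0$. This extends to $\beta_c$ because $\Delta_n$ is Lipschitz in $\beta$, uniformly in $n$.

### 4.3 Absence of interference

Let $S$ be the sum of all $2n$ port spins, and let $\mathcal M_n$ now be the sum of the magnetisations of the two networks. If $F$ is $1$-Lipschitz in $\ell^1$, both $S+F$ and $S-F$ are increasing. By FKG, the measure $\rho\propto e^{hF}\mathbb P$ lies stochastically between $\mathbb P^{-h}$ and $\mathbb P^{h}$. Hence
$$\rho[F]=\rho[F+S]-\rho[S]\le\mathbb P^h[F]+2n\mathcal M_n(h)\le\mathbb P[F]+3n\mathcal M_n(h).$$
Integrating in $h$ gives $\log\mathbb P[e^{hF}]\le h\mathbb P[F]+3hn\mathcal M_n(h)$. By (5), (9) and Kantorovich duality,
$$\mathcal W_n\le\Delta_n/h+3\mathcal M_n(h).$$
Lemma 4 now gives $\mathcal W_n\to0$.

Finally, $\Phi$ is Lipschitz in $(s,\tau)$, uniformly in $n$ and $\pi$. Indeed, each port lies in boundedly many regions $V_e$. Flipping a site therefore touches the ports or links of boundedly many regions. In any other region it only changes the fields, by a total of at most $2\beta\sum J_{gf}$, where $g$ runs over $V_e$ and $f$ over the flipped site. These changes have a bounded sum over $e$.

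It follows that $\mathbb E\,\mathbb Q[\Phi]=\mathbb E\,\mathbb P[\Phi]+o(n)$. Then (7) and Proposition 1 give $X_n\to0$, which completes the proof of part (i).

## 5. Cross-talk phase

Fix $\beta_c<\beta''<\beta'<\beta$. We first check that $\chi_B(\beta')\chi_T(\beta')>1$.

The product is at least one at $\beta''$, and we may suppose that $\chi_B(\beta')<\infty$. As $\chi_B(\beta'')>0$, Lemma 2 gives an $r$ such that a positive fraction of B-ports have a bond with $J_{ef}\ge1/r$. On such bonds, Griffiths' inequality gives
$$\partial_\beta C_{ef}\ge J_{ef}(1-C_{ef}^2)\ge r^{-1}\cosh^{-2}(\beta\Lambda).$$
So $\chi_{B,R}(\beta')-\chi_{B,R}(\beta'')$ is bounded below by a positive constant for all $R\ge r$. Hence $\chi_B(\beta')>\chi_B(\beta'')$, as required.

For any event $\mathcal E$, Jensen's inequality and Cauchy–Schwarz give
$$e^{-n\Delta_n/2}\le\mathbb E\sqrt{\hat Z}\le\sqrt{\mathbb Q(\mathcal E)}+\sqrt{\mathbb P(\mathcal E^c)}. \tag{10}$$
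Here the probabilities include $\pi$ and any independent auxiliary randomness. By (6), part (ii) follows once both terms are exponentially small. We achieve this by guessing a few spins and using linearised belief propagation to predict many signs. A related link between recovery and testing appears in [15].

### 5.1 Growth of small fields

*Test matrices.* Choose $0<a_B<\chi_B(\beta')$, $0<a_T<\chi_T(\beta')$ and $0<p<1$ with $p^2a_Ba_T>1$. For each network, with its constant $a$, we construct a symmetric nonnegative matrix $w$ with zero diagonal. Its row sums are at most a constant $\Gamma$, and for some $\theta,c>0$ and large $n$,
$$\frac1n\sum_{e,f}w_{ef}^2\le\frac{\theta^2}a,\qquad \nu_\beta\Big(\frac1n\sum_{e,f}w_{ef}s_es_f<\theta\Big)\le e^{-cn}. \tag{11}$$

- If $\omega(\beta')=0$, choose $r$ with $\chi_r(\beta')>a$. Take $w_{ef}=C_{ef}(\beta')\mathbf 1[f\in S_r(e)\setminus e]$ and $\sqrt{a\chi_r(\beta')}<\theta<\chi_r(\beta')$.
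- If $\omega(\beta')>0$, take $\theta=\omega(\beta')/2$ and $w=J^{(r)}$, with $r$ so large that $\Lambda/r\le\theta^2/a$.

In both cases the second bound in (11) follows from Lemma 3 and Markov's inequality. Write $w$ for the B matrix and $w'$ for the T matrix, indexed by links through $\pi$.

*The test.* Give the links independent Bernoulli marks $\eta_e$ and $z_e$, with means $p$ and $\epsilon$. Links with $z_e=1$ are called seeds. Put $\zeta=\mathrm{diag}(\xi_e\eta_e)$. Given vectors $x^0,y^0$ equal to $\pm1$ on the seeds and $0$ elsewhere, define
$$x=(w\zeta w'\zeta)^\ell x^0,\qquad y=(w'\zeta w\zeta)^\ell y^0,\qquad t_e=(1-\eta_e)x_ey_e .$$
Let $\mathcal E$ be the event that there are at most $2\epsilon n$ seeds and that, for some choice of $x^0,y^0$,
$$\sum_e\xi_et_e>\gamma\sqrt n\,\|t\|_2 .$$
The vector $t$ depends only on the signs with $\eta_e=1$, and is supported on the other links. Hoeffding's inequality and a union bound give
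$$\mathbb Q(\mathcal E)\le4^{2\epsilon n}e^{-\gamma^2n/2}. \tag{12}$$

*The test under $\mathbb P$.* Fix configurations of the two networks outside the exceptional events in (11). The matching and the marks remain independent, with their original laws. Take $x_e^0=s_ez_e$ and $y_e^0=\tau_ez_e$. Put $\hat w_{ef}=w_{ef}s_es_f$, $\hat w'_{ef}=w'_{ef}\tau_e\tau_f$ and $\eta=\mathrm{diag}(\eta_e)$. Since $\xi_e=s_e\tau_e$,
$$\xi_et_e=(1-\eta_e)u_ev_e,\qquad u=(\hat w\eta\hat w'\eta)^\ell z,\qquad v=(\hat w'\eta\hat w\eta)^\ell z .$$

Consider the distributional recursion
$$Y\longmapsto Y'=\sum_f\hat w_{ef}\,\eta_fY_f ,$$
where $e$ is uniform, the $Y_f$ are copies of $Y$, and all these variables and the $\eta_f$ are independent. Start from a Bernoulli($\epsilon$) variable. Apply this map and its analogue for $\hat w'$ alternately, in the two orders that define $u$ and $v$, and call the results $Y_u,Y_v$. Uniformly in the fixed spins,
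$$\frac1n\,\mathbb E\sum_e(1-\eta_e)u_e^jv_e^j=(1-p)\,\mathbb EY_u^j\ \mathbb EY_v^j+O(1/n),\qquad j=1,2. \tag{13}$$

To see this, expand the left side over $2j$ walks starting from a uniform link. Each walk repeatedly takes a step inside a network and crosses a link. After division by $\Gamma$, the absolute step weights define killed random walks, and we expose $\pi$ along them. The diagonals vanish, so no walk immediately recrosses a link. The far end of each new link is uniform among all but boundedly many ports, and the column sums are bounded. Hence, with probability $1-O(1/n)$, no walk revisits a link and no two walks share a link after separating. The remaining terms are those of the recursion, up to a factor $1+O(1/n)$.

By (11),
$$\mathbb EY'\ge p\theta\,\mathbb EY,\qquad \mathbb EY'^2\le\frac{p\theta^2}a\,\mathbb EY^2+p^2\Gamma^2(\mathbb EY)^2 .$$
The ratio $\varrho=\mathbb EY^2/(\mathbb EY)^2$ therefore obeys
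$$\varrho'\le\frac{\varrho}{pa}+\frac{\Gamma^2}{\theta^2}.$$
Two consecutive steps contract, since $p^2a_Ba_T>1$. So there is a constant $\varrho_*$, *independent of $\epsilon$*, that bounds the ratios of $Y_u$ and $Y_v$ once $\ell\ge\ell(\epsilon)$.

Set $\gamma=\sqrt{1-p}/(2\varrho_*)$. Choose $\epsilon$ so that (12) is exponentially small, and then fix $\ell=\ell(\epsilon)$. The means of $Y_u$ and $Y_v$ are at least $\epsilon(p^2\theta_B\theta_T)^\ell$.

The vectors $u,v$ are bounded in $\ell^\infty$. Changing one mark, or applying one transposition to $\pi$, changes them by $O(1)$ in $\ell^1$. By the Azuma–Hoeffding inequality, the two sums in (13) deviate from their means by any fixed multiple of $n$ with exponentially small probability. At the mean values, $\sum_e\xi_et_e/(\sqrt n\|t\|_2)$ is at least $2\gamma-o(1)$. The number of seeds also concentrates. Hence $\mathbb P(\mathcal E^c)$ is exponentially small, and (10) proves part (ii).

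### 5.2 Long-range correlations

For distinct links $e,f$, let $\langle\cdot\rangle^{ef}$ denote $\mathbb P$ conditioned on all signs except $\xi_e,\xi_f$. Then
$$\langle s_es_f\rangle=\frac{\langle(s_e+\xi_e\tau_e)(s_f+\xi_f\tau_f)\rangle^{ef}}{\langle(1+\xi_es_e\tau_e)(1+\xi_fs_f\tau_f)\rangle^{ef}} .$$
The denominator is at most $4$. Squaring, averaging over $\xi_e,\xi_f$, and then exchanging the two T-ports gives
$$16\,\mathbb E\langle s_es_f\rangle^2\ge\mathbb E\big(\langle s_e\tau_f\rangle^{ef}\big)^2=\mathbb E\big(\langle s_e\tau_e\rangle^{ef}\big)^2 .$$

Choose $f$ with $\sum_e\mathbb E\langle s_es_f\rangle^2\le nX_n$, and let $\hat Z'$ be the average of $\hat Z$ over $\xi_f$. For $e\ne f$, flipping $\xi_e$ changes $\log\hat Z'$ by $\delta_e=2\,\mathrm{atanh}|\langle s_e\tau_e\rangle^{ef}|$ in absolute value. Set $\delta_f=0$. Since $\delta_e\le2\beta\Lambda$, we get
$$\sum_e\mathbb E\,\delta_e\le c\,n\sqrt{X_n}. \tag{14}$$
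Here and below $c$ depends only on $\beta,k,K$. The probability measure $\mathbb Q'=\mathbb P/\hat Z'$ makes the signs other than $\xi_f$ uniform, and it satisfies $\mathbb E\,\mathrm{KL}(\mathbb Q'\|\mathbb P)\ge n\Delta_n-2\beta\Lambda$.

Split both networks into blocks $G$ as in the definition of amenability. The weight of $W^j$ between blocks is at most $jk^{j-1}$ times that of $W$. So the bonds $J$ between blocks have total weight at most $c\epsilon n$.

Deleting these bonds gives a product measure, for which entropy tensorises. The deletion changes the log-density by at most $c\epsilon n$. It changes the conditional log-densities of the blocks by at most $c\epsilon n$ in total. Therefore
$$\mathrm{KL}(\mathbb Q'\|\mathbb P)\le c\epsilon n+\sum_G\mathbb Q'\big[\mathrm{KL}(\mathbb Q'_G\|\mathbb P_G)\big],$$
where the subscript denotes the law of the block given all other spins.

Each term is bounded by the mean oscillation of $\log\hat Z'$ over the signs of the links attached to $G$. Summing over the edges of this cube of signs, the oscillation is at most $2^M$ times the sum of the mean values of $\delta_e$ over those links. With (14),
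$$\Delta_n\le c\epsilon+c\,2^M\sqrt{X_n}+c/n .$$
Taking $\epsilon$ small and using part (ii) proves part (iii). ∎

## 6. Idiotypic topologies

By Griffiths' inequality, strengthening idiotypic bonds can only raise the activations $\nu_B[m_\mu^2]$ and lower $\beta_c$. The trade-off between resilience and interference found in [4] thus holds on every excitatory network.

### 6.1 Complementary pairs

Let $q_\mu=K$, $d_i=L\ge2$ and $U=0$, and let each B clone interact only with its complement. Write $\Omega_a$ for the correlation between two ports of one clone, and $\Omega_b$ for that between ports of complementary clones. Theorem 1 places the transition at
$$(L-1)\big[(K-1)\Omega_a^2+K\Omega_b^2\big]=1. \tag{15}$$
This is the line predicted in [4]. No earlier transition occurs, and long-range correlations are present at every lower temperature.

### 6.2 Near-complementary interactions

Keep these degrees and label the B clones by binary strings of length $d\to\infty$. Couple each string to its complement with strength $k_0>0$. Couple it also to each of the $d$ neighbours of its complement with strength $k_1/d$, where $k_1>0$ and $k=k_0+k_1<1$. This extension was proposed in [4].

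Let $\Omega_a,\Omega_b$ and $\beta_c^{\rm pair}$ refer to the pair model of strength $k_0$, and put
$$\Sigma_0(\beta)=1+(K-1)\Omega_a+K\Omega_b,\qquad \kappa=\frac K{1-k}-\frac K{1-k_0}.$$

**Proposition 2.** *We have $\beta_c=\min(\beta_c^{\rm pair},\beta_1)$, where $\beta_1$ is the unique root of $\beta\kappa\Sigma_0(\beta)=1$.*

*Proof.* Write $A=A_0-W_1$, where $A_0$ belongs to the pair model. Then $A^{-1}-A_0^{-1}=A^{-1}W_1A_0^{-1}$. On ports this is a nonnegative matrix $E$ with row sums $\kappa$ and entries $O(1/d)$.

Let $\beta<\beta_1$, and add $uE$ to the pair couplings for $0\le u\le1$. Lebowitz's inequality [16],
$$\mathrm{Cov}(s_es_f,s_gs_{g'})\le C_{eg}C_{fg'}+C_{eg'}C_{fg},$$
gives $0\le\partial_uC\le\beta\,CEC$ entrywise. The row sums of $C$ thus remain at most $\Sigma_0/(1-\beta\kappa\Sigma_0)$, and each entry changes by $O(1/d)$. So $\chi_B$ equals its value in the pair model.

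Let $\beta>\beta_1$, and let $\nu_0$ be the pair measure. Convexity, followed by (9) with $\rho'=\nu_0^h$, gives
$$\frac\beta2\sum_{e,f}E_{ef}C_{ef}\ge\log\nu_0\big[e^{\frac\beta2s^TEs}\big]\ge n\Big[\tfrac12\Sigma_0(\beta\kappa\Sigma_0-1)h^2-O(h^4)\Big].$$
The bracket is positive for small $h$. Since the entries of $E$ tend to zero, inequality (A.1) below forces $\chi_B=\infty$. ∎

Note that $\beta_1\ge1/(2K\kappa)$. If $\beta_c^{\rm pair}$ is finite, near-complementary interactions therefore leave the critical line exactly unchanged for all small $k_1$. They move it only when they are strong enough to order the idiotypic network itself.

### 6.3 Mutual inhibition

The sign condition on $W$ cannot be dropped. Take $q_\mu=1$, $d_i=3$ and $U=0$. Arrange the B clones in groups of four, with $W_{\mu\mu'}=-k/3$ between distinct members of a group, where $0<k<1$. At low temperature this is a locked occupation problem [17].

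**Proposition 3.** *In this model $\chi_B\chi_T\le2/3$ for all $\beta$, but $\liminf\Delta_n>0$ for all large $\beta$.*

*Proof.* Each group has weight $\exp(-c\beta(s_1+\dots+s_4)^2)$ for some $c>0$. The mean of $(s_1+\dots+s_4)^2$ lies in $[0,4]$, so $-1/3\le C_{ef}\le0$ within a group. Thus $\chi_B\le1/3$, while $\chi_T=2$.

The groups are independent, and the entropy of each tends to $\log6$ as $\beta\to\infty$. Fix a small $\epsilon>0$ and a large $\beta$. With exponentially high $\mathbb P$-probability, $s$ lies in a fixed set of at most $(6+\epsilon)^{n/4}$ configurations. Given $\pi$, the vector $\xi$ then lies in a set of size at most $(6+\epsilon)^{n/4}2^{n/3}$. Since $6^{1/4}2^{1/3}<2$, this set has exponentially small $\mathbb Q$-probability, and (10) applies. ∎

## 7. Conclusions and outlooks

An excitatory idiotypic network affects the onset of cross-talk through one quantity, its bubble diagram. The same is true of an excitatory T-T network, and the transition occurs when the product of the two crosses one. Before that point the clone sizes follow the explicit law (2). The bifurcation analysis of [4] is thus exact for symmetric patterns, although the same analysis can miss the transition entirely under mutual inhibition.

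We have not treated biased cytokine patterns or an extensive antigenic load. For nonamenable networks we have proved that the free energy and the joint law of the clones depart from their paramagnetic forms beyond $\beta_c$, but we have not proved a lower bound on $X_n$.

## Appendix. Ferromagnetic estimates

**Proof of Lemma 2.** Let $t_e$ be the maximum in (3). Apart from the diagonal and the $D$ largest other entries, row $e$ of $C$ is bounded by $\sqrt{t_e/D}$. So, for nonnegative matrices $w$ with row sums at most $\Lambda$,
$$\limsup_n\frac1n\sum_{e,f}w_{ef}C_{ef}\le(D+1)\limsup_n\max_{e,f}w_{ef}+\Lambda\sqrt{\chi/D}. \tag{A.1}$$
If $\chi<\infty$, the choices $w=J^{(r)}$ and $w_{ef}=1/n$ give $\omega=0$ and $n^{-2}\sum C_{ef}\to0$.

Next let $0\le h\le1$. Let $g$ belong to a site with $d$ ports, and put $y=\sum_{f'}J_{gf'}s_{f'}$. The conditional mean of $s_g$ given the other sites is $\tanh(d\beta y+dh)$.

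With $c_1=\beta\cosh^{-2}(\beta\Lambda+K)$, the function $\tanh(d\beta y+dh)-c_1y$ is increasing. It dominates the odd increasing function $\tanh(d\beta y)-c_1y$, so it has nonnegative mean under $\nu^h$. For $f$ in another site, FKG therefore gives
$$\nu^h[s_gs_f]\ge c_1\sum_{f'}J_{gf'}\,\nu^h[s_fs_{f'}].$$
Multiplying by $J^{(R)}_{gf}$ and summing over $f$,
$$c_1\,\nu^h\Big[\Big(\sum_fJ^{(R)}_{gf}s_f\Big)^2\Big]\le\sum_fJ^{(R)}_{gf}\,\nu^h[s_gs_f].$$
All bonds from $S_r(c)$ to the complement of $S_R(c)$ are weaker than $1/R$, and all correlations are nonnegative. Cauchy–Schwarz thus yields
$$\frac1n\sum_c\nu^h[H_{r,R}(c)]\le K_r\Big(\frac1{c_1n}\sum_{g,f}J^{(R)}_{gf}\,\nu^h[s_gs_f]\Big)^{1/2}. \tag{A.2}$$
With $h=0$, this proves the last claim whenever $\omega=0$.

Clearly $\chi\ge\chi_\infty:=\lim_r\chi_r$. Suppose that $\omega=0$ and $\chi_\infty<\infty$. Let $\psi_e$ be the conditional mean of $s_e$ given the spins outside $S_r(e)$. Let $\tilde\psi_e$ be the same quantity with the bonds to the complement of $S_R(e)$ deleted. It is an odd function of the spins in $S_R(e)\setminus S_r(e)$, and $|\psi_e-\tilde\psi_e|\le\beta H_{r,R}(e)$. The projection argument of (8), with Lemma 1 and (A.2), gives
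$$\limsup_n\frac1n\sum_e\nu[\psi_e^2]\le\chi_\infty-\chi_r . \tag{A.3}$$
For $f\notin S_r(e)$ we have $C_{ef}^2\le\nu[\psi_e^2]$. The inner limit in (3) is thus at most $\chi_r+D(\chi_\infty-\chi_r)$. Letting $r\to\infty$ shows that $\chi\le\chi_\infty$. ∎

**Proof of Lemma 3.** Put $H=\sum_{e<f}J_{ef}s_es_f$ and $\delta=\beta'-\beta$. We first show that $G_t=e^{\delta H-tF}$ is positive definite for $0\le t\le\lambda$, with $\lambda$ uniform.

Let $H_e$ be the sum of $s_gs_f$ over the bonds in $S_r(e)$ with $J_{gf}\ge1/r$. Let $F_e=\sum_Ic_{e,I}s_I$ and $\delta'=\delta/(2rK_r)$. Each bond lies in at most $K_r$ patches. For $t\le\delta/2$, the function $G_t$ is therefore a positive definite function times $\prod_ee^{\delta'H_e-tF_e}$.

The patch is connected, so $e^{\delta'H_e}$ has a strictly positive Fourier coefficient on every even set of its sites. Only finitely many patch graphs occur. Hence the even function $e^{\delta'H_e-tF_e}$ remains positive definite for uniformly small $t$, which proves the claim.

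The measure proportional to $e^{-tF}\nu_{\beta'}$ is $\nu_\beta$ tilted by $G_t$. By Griffiths' inequality, its mean of $F$ is at least $\nu_\beta[F]$. Likewise, $\nu_{\beta'}$ is obtained by tilting the measure proportional to $e^{tF}\nu_\beta$ by $G_t$. So the latter has mean of $F$ at most $\nu_{\beta'}[F]$. Integrating over $0\le t\le\lambda$ gives both bounds. ∎

**Proof of Lemma 4.** We use a continuity argument in the spirit of Lebowitz [18]. Since $\mathcal M_n$ increases with $\beta$, we may move $\beta$ up to a point below $\beta'$ at which every $\alpha_R$ is continuous. If the conclusion fails, then along a subsequence there are $h_n\to0$ with $\mathcal M_n(h_n)\ge c>0$.

We have $\nu^{h_n}\le e^{nh_n}\nu$. For $F$ as in Lemma 3 and any $\beta_2>\beta$, Jensen's inequality and that lemma give
$$\nu^{h_n}[F]\le\nu_{\beta_2}[F]+o(n).$$
We use this twice.

First take $F=\sum_{e<f}J^{(R)}_{ef}s_es_f$ and $\beta_2=\beta'$. As $\omega(\beta')=0$, the bound (A.2) for $\nu^{h_n}$ vanishes as $n\to\infty$ and then $R\to\infty$.

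Second, take $F=\sum_e\sum_Is_I$, with $I$ running over the even subsets of $S_R(e)$, and let $\beta_2\downarrow\beta$. Griffiths' inequality gives $\nu^{h_n}[s_I]\ge\nu[s_I]$. Continuity of $\alpha_R$ therefore implies
$$\frac1n\sum_e\sum_I\big|\nu^{h_n}[s_I]-\nu[s_I]\big|\to0 .$$
The function $\tilde\psi_e^2$ is even and bounded by one. So its means under $\nu^{h_n}$ and $\nu$, averaged over $e$, differ by $o(1)$.

Finally, conditioning on the spins outside $S_r(e)$ gives
$$\nu^{h_n}[s_e]\le\nu^{h_n}[\tilde\psi_e]+\beta\,\nu^{h_n}[H_{r,R}(e)]+h_nK_r .$$
Average over $e$, apply Cauchy–Schwarz, and let $n\to\infty$ and then $R\to\infty$. By (A.3), $c^2\le\chi-\chi_r$ for every $r$. This contradicts Lemma 2. ∎

## References

[1] N. K. Jerne, Towards a network theory of the immune system, *Ann. Immunol.* 125C (1974).

[2] E. Agliari, A. Annibale, A. Barra, A. C. C. Coolen and D. Tantari, Immune networks: multi-tasking capabilities near saturation, *J. Phys. A* 46 (2013) 415003.

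[3] P. Sollich, D. Tantari, A. Annibale and A. Barra, Extensive load in multitasking associative networks, arXiv:1404.3654.

[4] S. Bartolucci, A. Mozeika and A. Annibale, The role of idiotypic interactions in the adaptive immune system: a belief-propagation approach, arXiv:1605.01290.

[5] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, Information-theoretic thresholds from the cavity method, *Adv. Math.* 333 (2018).

[6] A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang and T. Kapetanopoulos, Charting the replica symmetric phase, *Commun. Math. Phys.* 359 (2018).

[7] F. Guerra and F. L. Toninelli, The high temperature region of the Viana–Bray diluted spin glass model, *J. Stat. Phys.* 115 (2004).

[8] Y. Gu, Exact reconstruction thresholds on hypertrees over a symmetric binary alphabet, arXiv:2606.21699.

[9] T. Nikoletopoulos et al., Replicated transfer matrix analysis of Ising spin models on 'small world' lattices, arXiv:cond-mat/0402504.

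[10] M. Ostilli and J. F. F. Mendes, Effective field theory for models defined over small-world networks, arXiv:0809.0606.

[11] F. Comets, G. Giacomin and J. L. Lebowitz, The Sherrington–Kirkpatrick model with short range ferromagnetic interactions, *C. R. Acad. Sci. Paris* 328 (1999).

[12] J. Ding, J. Song and R. Sun, A new correlation inequality for Ising models with external fields, *Probab. Theory Relat. Fields* 186 (2023), arXiv:2107.09243.

[13] S. Friedli and Y. Velenik, *Statistical Mechanics of Lattice Systems*, Cambridge University Press (2017), chapter 3.

[14] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, Broadcasting on trees and the Ising model, *Ann. Appl. Probab.* 10 (2000).

[15] E. Mossel, A. Sly and Y. Sohn, Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs, *Proc. STOC* (2025).

[16] J. L. Lebowitz, GHS and other inequalities, *Commun. Math. Phys.* 35 (1974).

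[17] L. Zdeborová and M. Mézard, Locked constraint satisfaction problems, *Phys. Rev. Lett.* 101 (2008) 078702.

[18] J. L. Lebowitz, Coexistence of phases in Ising ferromagnets, *J. Stat. Phys.* 16 (1977).
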